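\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Estimation of Sparsity by Counting Positive Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agarwal, Flodin and Mazumdar showed that $O(\frac{D\log D}{\log\Delta}\log n)$ non-adaptive group tests suffice to estimate the number $d\le D$ of defectives among $n$ items within a constant factor $\Delta$, on every input, with decoding time linear in the number of tests. Their proof and its later refinement use a separate block of tests for each scale of $d$, and control each block by two tail bounds. We give a short proof with a single block: every item joins $k$ random tests, and the estimate is $\Delta/k$ times the number of positive results. This estimate is never too large, and a union bound shows that for some matrix it is never too small. For $\Delta$ bounded away from $1$ and $\Delta^2<D\le n/2$, the argument needs only $O(\frac{D}{\Delta^2}\log\frac nD)$ tests, which is optimal. A second short argument shows that the original bound holds with an absolute constant even when $\Delta$ tends to $1$.
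\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\bfx\in\{0,1\}^n$ be an unknown vector whose support $S$, the set of \emph{defective} items, has size $d$ at most a known integer $D$, where $1\le D\le n$. We fix a matrix $M\in\{0,1\}^{m\times n}$ in advance and are shown
\begin{equation}
\bfb=M\odot\bfx,\qquad \bfb_i=\bigvee_{j:M_{ij}=1}\bfx_j .
\end{equation}
Each row of $M$ is a \emph{test}, and it is \emph{positive} if it contains a defective. We say that $M$ can \emph{$\Delta$-approximate} $d$, where $\Delta>1$, if a deterministic decoder maps $\bfb$ to a number $\hat d$ with
\begin{equation}
\label{eq:crit}
d/\Delta\le\hat d\le\Delta d
\end{equation}
for every $S$ of size at most $D$.

The main theorem of Agarwal, Flodin and Mazumdar \cite[Theorem 4]{AFM} states that such a matrix exists with
\begin{equation}
\label{eq:AFM}
m=O\left(\frac{D\log D}{\log\Delta}\log n\right)\text{ rows and decoding time }O(m).
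\end{equation}
They also prove that $\Omega(\frac{D}{\Delta^2}\log\frac nD)$ rows are necessary. Their matrix, adapted from Damaschke and Muhammad \cite{DM}, consists of about $\log D$ Bernoulli blocks of different densities. The decoder finds the last block with a negative majority, and overestimates and underestimates are excluded by separate binomial tail calculations.

The closest later work is that of Bshouty and Haddad-Zaknoon \cite{BH}, who lowered the number of rows to $O(\frac{D}{\Delta^2}(\log\frac nD+\log\Delta))$. They first build a Bernoulli block that separates $d<\ell/\Delta^2$ from $d>\ell/\Delta$, using Chernoff bounds for both tails and a case distinction on $\Delta$. They then stack these blocks for $\ell=D,D/\Delta,D/\Delta^2,\dotsc$ and look for the scale at which the answer changes. Their explicit constructions keep this stack and make each block from an expander or an extractor. In particular, \cite[Lemma 11]{BH} compares the number of positive tests of an expander with a threshold.

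Our point is that the scales are unnecessary. If each item lies in at most $k$ tests, then at most $kd$ tests are positive. If moreover at least $kd/\Delta^2$ tests are always positive, then the number of positive tests, rescaled, is already the estimate, for all $d$ at once. We obtain this one remaining inequality by counting repeated neighbors, as in the standard existence proof for expanders \cite[Chapter 4]{Vadhan}. The random matrix is a Bloom filter \cite{Bloom}, familiar in group testing from \cite{AJS}, and estimating a cardinality from the number of occupied cells is an old idea in the randomized setting \cite{WVT}. What we add is that these ingredients replace the whole multiscale argument, and also remove the $\log\Delta$ term that separates the upper bound of \cite{BH} from the lower bound.

Section~\ref{sec:prelim} records the union bound we use. In Section~\ref{sec:main} we recall the lower bound and prove the matching upper bound, Theorem~\ref{thm:upper}. That theorem alone gives \eqref{eq:AFM} in the setting of \cite{AFM} and \cite{BH}, where $\Delta$ is constant or bounded away from $1$. Section~\ref{sec:fine} is needed only for a stronger reading of \eqref{eq:AFM}, in which $\Delta$ may tend to $1$; this regime is proposed for study in \cite{BH}. Table~\ref{tab} compares the proofs. Like the matrix behind \eqref{eq:AFM}, ours are not explicit. We do not revisit the separate results of \cite{AFM} on noisy tests and linear measurements.

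\begin{table}[ht]
\centering
\caption{Upper Bounds for $\Delta\ge1+\Omega(1)$ and $\Delta^2<D\le n/2$}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Proof & Rows & Blocks & Probabilistic estimates\\
\hline
\cite[Theorem 4]{AFM} & $O(\frac{D\log D}{\log\Delta}\log n)$ & one per scale & tail bounds on both sides, union bound\\
\hline
\cite[Theorem 2]{BH} & $O(\frac{D}{\Delta^2}(\log\frac nD+\log\Delta))$ & one per scale & tail bounds on both sides, union bound\\
\hline
Theorem~\ref{thm:upper} & $O(\frac{D}{\Delta^2}\log\frac nD)$ & one & union bound on one side\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

The symbols $\log$ and $\ln$ denote logarithms to the bases $2$ and $e$, and $|\bfb|$ is the number of positive tests. To \emph{draw} a test is to pick one of the $m$ tests uniformly, independently of all other draws. We use the inequality $\binom Nr\le(eN/r)^r$ and the following form of the union bound.

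\begin{lemma}
\label{lem:union}
Suppose each of $N$ successive trials succeeds with probability at most $p$, conditionally on any results of the earlier trials. Then for any integer $r\ge1$, the probability of at least $r$ successes is at most $\binom Nr p^r$.
\end{lemma}

\begin{proof}
Any $r$ prescribed trials all succeed with probability at most $p^r$.
\end{proof}

\section{Defective Approximation by Counting}
\label{sec:main}

We begin with the lower bound, which is not used later but shows what to aim for. The counting argument is that of \cite[Theorem 2]{AFM} and \cite[Lemma 7]{BH}, in condensed form.

\begin{theorem}
\label{thm:lower}
Let $D>\Delta^2$ and $\ell=\lceil D/\Delta^2\rceil-1$. If $M$ can $\Delta$-approximate $d$, then
\[
m\ge\ell\log\frac nD\ge\frac{D}{2\Delta^2}\log\frac nD .
\]
\end{theorem}

\begin{proof}
Let $\bfb$ be the result of some set $S$ of size $\ell$, and let $U$ consist of the items that lie in no negative test. Every set with result $\bfb$ is contained in $U$, and every set between $S$ and $U$ has result $\bfb$. Since $\Delta\ell<D/\Delta$, no set of size $D$ has result $\bfb$, so $|U|<D$. Hence at most $\binom D\ell$ sets of size $\ell$ share any one result, and $2^m\ge\binom n\ell/\binom D\ell\ge(n/D)^\ell$. Finally, $2\ell\ge\ell+1\ge D/\Delta^2$.
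\end{proof}

We now come to the upper bound.

\begin{theorem}
\label{thm:upper}
Let $\Delta>1$ and $1\le D\le n$, and put
\[
\eps=1-\frac1{\Delta^2},\qquad
k=\left\lceil\frac1\eps\ln\frac{e^2n}{D}\right\rceil,\qquad
m=\left\lceil\frac{e^2kD}{\eps\Delta^2}\right\rceil .
\]
There is an $m\times n$ matrix for which the estimate $\hat d=\Delta|\bfb|/k$ satisfies \eqref{eq:crit} for every set of at most $D$ defectives. This estimate is computed in $O(m)$ time, without reference to the matrix.
\end{theorem}

\begin{proof}
\textbf{Construction:} Each item draws $k$ tests and is placed in them.

We always have $|\bfb|\le kd$, that is, $\hat d\le\Delta d$. Call $S$ \emph{bad} if $\hat d<d/\Delta$, that is, if $|\bfb|<kd/\Delta^2$. The empty set is not bad. Fix $S$ of size $d$ with $1\le d\le D$, and reveal the $N=kd$ draws of its items one at a time. Call a draw \emph{wasted} if it repeats an earlier one at a time when fewer than $N/\Delta^2$ distinct tests have appeared. Whatever the earlier draws were, a draw is wasted with probability at most
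\[
\frac{N}{\Delta^2m}\le\frac{\eps d}{e^2D}.
\]
If $S$ is bad, then all of its $N-|\bfb|>\eps N$ repeats are wasted. Let $r=\lceil\eps N\rceil$, so that $r\ge d\ln(e^2n/D)\ge d$. By Lemma~\ref{lem:union},
\[
\mathbb P(S\text{ is bad})
\le\left(\frac{eN}{r}\cdot\frac{\eps d}{e^2D}\right)^{r}
\le\left(\frac dD\right)^{r}e^{-r}
\le\left(\frac dD\right)^{d}\left(\frac{D}{e^2n}\right)^{d}
=\left(\frac{d}{e^2n}\right)^{d}.
\]
There are at most $(en/d)^d$ sets of size $d$, so a bad set exists with probability at most $\sum_{d\ge1}e^{-d}<1$.
\end{proof}

If $\Delta$ is bounded away from $1$, then $\eps=\Omega(1)$, and for $D>\Delta^2$ we obtain $m=O(\frac{D}{\Delta^2}\log\frac{2n}{D})$. This implies \eqref{eq:AFM}, and it matches Theorem~\ref{thm:lower} when $D\le n/2$. The case $D\le\Delta^2$ is trivial: use one test containing all items, and output $\Delta$ if it is positive and $0$ otherwise.

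\section{Defective Approximation with a Factor Close to One}
\label{sec:fine}

As $\Delta\to1$, the number of rows in Theorem~\ref{thm:upper} grows like $(\Delta-1)^{-2}$, whereas the expression in \eqref{eq:AFM} grows like $(\Delta-1)^{-1}$. To obtain the latter rate we count the items that lie in no negative test. We find them quickly by the binary splitting method of Cheraghchi and Nakos \cite{CN} and Price and Scarlett \cite{PS}. Our one modification is to hang a long path below each leaf, so that a single estimate bounds both the running time and the error. As in \cite{PS}, time is measured on a word RAM that stores the random draws defining the matrix.

\begin{theorem}
\label{thm:fine}
Let $\Delta=1+\eta$ with $0<\eta\le1$, and put
\[
h=\lceil\log 2n\rceil,\qquad k=\lceil7/\eta\rceil,\qquad m=4khD .
\]
There is an $m\times n$ matrix that can $\Delta$-approximate $d$ with decoding time $O(m)$.
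\end{theorem}

\begin{proof}
\textbf{Construction:} Let $w_j$ be the $h$-bit binary expansion of $j$ followed by $h$ zeros. The nonempty prefixes of $w_1,\dots,w_n$ are called \emph{nodes}. With the empty word as root, they form a binary tree with one leaf per item. Each node draws $k$ tests, and item $j$ is placed in all tests drawn by prefixes of $w_j$. A node \emph{passes} if all its tests are positive. The decoder examines the children of the root and, recursively, the children of every node it finds to pass. It outputs the number $\hat d$ of leaves it finds to pass.

If $d=0$, no node passes and $\hat d=0$. Fix $S$ of size $d$ with $1\le d\le D$. Call a node \emph{true} if it is a prefix of some $w_j$ with $j\in S$, and \emph{false} otherwise. There are at most $2hd$ true nodes, and all are found to pass, so $\hat d\ge d$. Condition on their draws. This determines $\bfb$, and $|\bfb|\le2hdk\le m/2$, so the false nodes pass independently, each with probability at most $2^{-k}$.

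Let $r=\lceil\eta hd\rceil\le hd$, and call $S$ \emph{bad} if the decoder finds at least $r$ false nodes to pass. As long as it has found fewer than $r$, the next node it examines is a child of the root, of a true node, or of one of at most $r-1$ false nodes. So this phase of the search examines at most $2(2hd+r)\le6hd$ nodes. Apply Lemma~\ref{lem:union} to the first $6hd$ false nodes examined, padding with failures if the search ends early. We get
\[
\mathbb P(S\text{ is bad})\le2^{6hd}\,2^{-kr}\le2^{-hd}\le(2n)^{-d}.
\]
Since $\sum_{d=1}^Dn^d(2n)^{-d}<1$, we can fix the draws so that no set is bad.

The decoder now examines at most $6hd$ nodes, in time $O(khd)=O(m)$, and finds at most $r-1<\eta hd$ false nodes to pass. Each nondefective item $j$ that it counts supplies $h$ such nodes shared with no other item, namely the prefixes of $w_j$ longer than $h$. Therefore $\hat d<d+\eta d=\Delta d$.
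\end{proof}

\begin{corollary}
\label{cor}
For all $\Delta>1$ and $\Delta^2<D\le n$, some matrix with $m=O(\frac{D\log n}{\log\Delta})$ rows can $\Delta$-approximate $d$ with decoding time $O(m)$, where the implied constants are absolute. In particular, \eqref{eq:AFM} holds uniformly in $n$, $D$ and $\Delta$, outside the trivial case $D\le\Delta^2$ in which one test suffices.
\end{corollary}

\begin{proof}
Here $n\ge D\ge2$, so $\log n\ge\log D\ge1$. For $\Delta\ge2$, use Theorem~\ref{thm:upper} with $\eps\ge3/4$ and $\Delta^2\ge\log\Delta$. For $\Delta<2$, use Theorem~\ref{thm:fine} and $\eta\ge\ln\Delta$.
\end{proof}

\noindent\textbf{Remark: Listing the Defectives.} The leaves counted in Theorem~\ref{thm:fine} include all the defectives. The same decoder therefore returns a superset of $S$ of size at most $\Delta d$, at no extra cost.

\begin{thebibliography}{9}

\bibitem{AFM}
A.~Agarwal, L.~Flodin, and A.~Mazumdar.
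Estimation of sparsity via simple measurements.
arXiv:1707.06664, 2017.

\bibitem{AJS}
M.~Aldridge, O.~Johnson, and J.~Scarlett.
Improved group testing rates with constant column weight designs.
arXiv:1602.03471, 2016.

\bibitem{Bloom}
B.~H. Bloom.
Space/time trade-offs in hash coding with allowable errors.
\emph{Communications of the ACM}, 13(7):422--426, 1970.

\bibitem{BH}
N.~H. Bshouty and C.~A. Haddad-Zaknoon.
Optimal deterministic group testing algorithms to estimate the number of defectives.
arXiv:2009.02520, 2020.

\bibitem{CN}
M.~Cheraghchi and V.~Nakos.
Combinatorial group testing and sparse recovery schemes with near-optimal decoding time.
arXiv:2006.08420, 2020.

\bibitem{DM}
P.~Damaschke and A.~S. Muhammad.
Competitive group testing and learning hidden vertex covers with minimum adaptivity.
\emph{Discrete Mathematics, Algorithms and Applications}, 2(3), 2010.

\bibitem{PS}
E.~Price and J.~Scarlett.
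A fast binary splitting approach to non-adaptive group testing.
arXiv:2006.10268, 2020.

\bibitem{Vadhan}
S.~P. Vadhan.
Pseudorandomness.
\emph{Foundations and Trends in Theoretical Computer Science}, 7(1--3):1--336, 2012.

\bibitem{WVT}
K.-Y. Whang, B.~T. Vander-Zanden, and H.~M. Taylor.
A linear-time probabilistic counting algorithm for database applications.
\emph{ACM Transactions on Database Systems}, 15(2):208--229, 1990.

\end{thebibliography}

\end{document}
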